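# Simplifying the Run-Level Coverage Theorem for Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A round of speculative decoding is covered when its target pass has already scored the context at which the next round begins. Lee et al. (2026) prove that coverage brings no advantage over a run: every decoder in their class is matched by a never-covered decoder that scores no more prefixes per round and never falls behind. We give a simpler proof. We run the original decoder and delay its target passes until it needs an output that has not been computed. The two decoders then emit the same text by construction, and the comparison follows from one observation: the address of the $t$-th missing output lies in none of the first $t$ requested trees. This removes the length recurrence and the replay invariant of the earlier proof. The comparison is deterministic, so it also applies to rejection-based verifiers outside the original class.

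## 1 Introduction

Speculative decoding obtains several tokens from one pass of a target model by scoring drafted prefixes in parallel (Leviathan et al., 2023; Chen et al., 2023; Miao et al., 2024). A round that ends at a scored prefix gives up a token it could have drawn there. In exchange, it can use the target distribution at that prefix to choose its next tree. Lee et al. (2026, Theorem 2) show that this exchange never helps over a run, for conditionally exact decoders that consult the target only along their own output.

We ask how little is needed to prove this. In their proof, a comparator draws its own tokens while it replays the original decoder, which lags behind. One must bound the gap between the two outputs, and also show that the replay always has the target outputs and draws it needs.

We instead let the original decoder run ahead and make its *passes* lag. The comparator records the requested trees in order. Whenever the original needs an output that has not been computed, the comparator ends a round. It then scores the current context and the part of the oldest waiting tree beneath it. There is only one running program and one output string.

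Table 1 gives an example. The first pass supplies everything the original needs until it reaches $a^3$, partway through its third round. Only then does the comparator turn to the second request.

| Round | Original scores | Original output | Comparator scores | Comparator output |
|---|---|---|---|---|
| 1 | $\epsilon,a,a^2$ | $a$ (covered) | $\epsilon,a,a^2$ | $a^3$ |
| 2 | $a,ab$ | $a^2$ | $a^3$ | $a^4$ |
| 3 | $a^2,a^3,a^4,a^5$ | $a^6$ | $a^4,a^5$ | $a^6$ |

*Table 1: Delayed passes on the stream $aaa\cdots$. Outputs are cumulative.*

## 2 Related Work

**Coverage and verification.** The theorem is due to Lee et al. (2026), and theirs is the only earlier proof we know. We keep two of its ingredients: restricting a tree to the extensions of the comparator's context, and implementing an exact verifier by drawing each token before deciding whether to stop. Our contribution is the delayed execution and its analysis. Pankratov and Alistarh (2025) and Hu et al. (2026) study expected acceptance on a draft tree. Sun et al. (2025) compare verifiers of sampled draft chains over several rounds, in expectation.

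**Caching and delayed evaluation.** SpecExec treats a scored tree as a cache and starts a new pass at a cache miss (Svirschevski et al., 2024). Our comparator ends its rounds by the same rule. Postponing work until its result is needed is lazy evaluation (Henderson and Morris, 1976), which has been used to batch database queries (Cheung et al., 2014). Jeong et al. (2026) defer verification requests to batch them in speculative search. We use delay as a proof device.

## 3 Setting and Access to the Target

Fix a prompt $c$. An *address* is a finite token string following $c$. We write $z\preceq y$ when $z$ is a prefix of $y$, and $z\prec y$ when it is a proper prefix. Scoring $z$ returns target outputs determined by $z$. These include the *row* $p(\cdot\mid cz)$ and may include hidden states. The prefill outputs, the drafter and the random bits are inputs available to both decoders. As in Lee et al., runs continue indefinitely.

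Let $y_t$ be the output after round $t$, with $y_0=\epsilon$. Round $t$ chooses a candidate trie $T_t$ and a scored trie $Q_t\supseteq T_t$. Both are finite, prefix-closed and contain $\epsilon$. Its pass scores

$$S_t=\{y_{t-1}u:u\in Q_t\}.$$

A *one-pass decoder* performs no other target computation after the prefill, is path-aligned, and emits one continuation. The last two conditions mean that $y_t=y_{t-1}a_tb_t$ with $a_t\in T_t$ and $b_t$ a single token. If the decoder already holds the row at $y_{t-1}$, it may draw the round's first token from that row before choosing the tries. We call this a *root draw*.

**Definition 1 (Coverage).** Round $t$ is covered if $y_t\in S_t$.

A decoder is *conditionally exact* if each token is distributed as the row at the string preceding it, given the run so far. The run so far includes the selection inputs, tries and stopping decisions.

We view a decoder as a program that *requests* passes, *reads* their outputs when it uses them, and appends tokens to its *current string*. This string consists of the output of the finished rounds and the tokens produced so far in the present round, including any root draw.

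**Definition 2 (On-path program).** A program is on-path if every address it reads is a prefix of its current string and belongs to a set it has already requested.

## 4 Coverage and Delayed Passes

### 4.1 A single round

We first recall the one-round identity. Take $c$ to be the round's context, and extend its output with target draws to a stream $X$. Let $A$ be the number of accepted tokens and $C$ the event of coverage. Put

$$L_T=\max\{d\ge0:X_{1:d}\in T\},\qquad \tau^*(T)=\sum_{u\in T\setminus\{\epsilon\}}p(u\mid c).$$

**Theorem 1 (One round; Lee et al., 2026).** *In a round of a conditionally exact one-pass decoder with a fixed trie $Q=T$,*

$$C=\{A<L_T\},\qquad \tau^*(T)-\mathbb E[A]=\mathbb E[(L_T-A)\mathbf 1_C].$$

*In particular, exhaustive traversal, for which $A=L_T$, is never covered, and $\Pr(C)>0$ if and only if $\mathbb E[A]<\tau^*(T)$.*

Appendix A.1 includes the short argument for completeness. Our proof of the run-level theorem does not use it.

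### 4.2 A whole run

**Theorem 2 (Covering over a run; Lee et al., 2026).** *Let $D$ be a conditionally exact one-pass decoder, with root draws allowed. Suppose that its tries and stopping decisions depend only on the tokens emitted and drawn so far, the target outputs it holds along its emitted path, its drafter and independent randomness.*

*Then there is a one-pass decoder $D'$ that preserves the target law, has no covered round, and scores at most as many prefixes as $D$ in each round. On a common target stream, its output after every round is at least as long as that of $D$, and strictly longer if that round of $D$ is covered.*

We deduce this from a statement that involves no probability.

**Theorem 3 (Delayed passes).** *For every on-path one-pass decoder $D$ there is a one-pass decoder $D'$, with outputs $y'_t$ and scored sets $S'_t$, such that the following holds. For every target and every value of the shared inputs, the two decoders emit the same stream, and for all $t\ge1$,*

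$$y'_t\notin S'_t,\qquad |S'_t|\le|S_t|,\qquad |y'_t|\ge|y_t|+\mathbf 1\{y_t\in S_t\}.\tag{1}$$

The comparator ends round $t$ at the $t$-th read that it cannot answer. The address $y'_t$ of this read lies in none of $S_1,\dots,S_t$, since otherwise it would have been scored. But $D$ reads only addresses that it has requested. So $D$ has already finished round $t$ and requested $S_{t+1}$. This shows both that the comparator is not behind and that it knows which tree to score next. Appendix A.2 proves both theorems.

**Comparison with the earlier proof.** Lee et al. (2026, Appendix A.7) compare the output lengths $n_t$ and $n'_t$ by induction. They introduce the depth $L$ to which the stream follows the next scored trie and derive, in two cases, the recurrence $n'_{t+1}=\max(n'_t,n_t+L)+1$. They then use the recurrence to maintain a second invariant, that the comparator can replay the original. This requires checks for retained outputs, root draws, the prefill row and stopping decisions.

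Here the observation above replaces the recurrence and both invariants. Root draws and stopping decisions are ordinary steps of the running program. Zero coverage is the rule by which the comparator ends a round.

**Verifiers without conditional exactness.** Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) and its tree version (Miao et al., 2024) walk down the trie and consult only the row at the node they have reached. So does verification with randomness shared between drafter and target (Daliri et al., 2024). These verifiers preserve the target law, but in general not conditionally on the tree, so Theorem 2 does not apply to them. They can be covered when $Q_t$ is larger than $T_t$. Theorem 3 gives them the same conclusion whenever their tree selection is on-path.

## 5 Conclusion

A decoder that consults the target only along its output can have its passes delayed and pruned without changing that output. The resulting decoder is never covered, scores no more prefixes in any round, and is never behind. This proves the run-level theorem of Lee et al. and shows that the comparison depends only on which target outputs the decoder reads.

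## Limitations

Like the original theorem, our comparison counts target passes, scored prefixes and emitted tokens. It does not bound drafting time, and the comparator may perform several of the original's drafting steps between two passes. Delay does not handle off-path reads. Lee et al. treat these in a separate extension with a more permissive attention mask, which we recover by replay in Appendix A.3.

## Ethics Statement

This work is theoretical and uses no data or trained models.

## A Proofs and Extensions

### A.1 The one-round identity

*Proof of Theorem 1.* We follow Lee et al. Conditional exactness makes $X$ a target stream. By prefix closure, $X_{1:d}\in T$ if and only if $d\le L_T$. Thus $L_T$ counts the nonempty members of $T$ that are prefixes of $X$, and $\mathbb E[L_T]=\tau^*(T)$. Taking $d=A$ gives $A\le L_T$, and taking $d=A+1$ gives $C=\{A<L_T\}$. So $L_T-A$ is positive on $C$ and zero elsewhere, and the claims follow by taking expectations. ∎

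### A.2 Delayed passes

*Proof of Theorem 3.* We may assume that $D$ reads its current string, if nonempty, before producing the next token. Such a read is allowed. For a root draw, $D$ holds that row from an earlier pass. For any other token, path alignment puts the current string in the set just requested.

*Construction.* The comparator runs the program $D$ and stores all outputs of its own passes. It serves the first request at once, so $y'_0=\epsilon$ and $S'_1=S_1$. Later requests are only recorded. A read at a stored address is answered from the store, and any other read is a *miss*. Every proper prefix of the current string is empty or has been read, and is therefore stored. So a miss can occur only at the current string.

Let $y'_t$ be the address of the $t$-th miss. At this miss the comparator ends round $t$ with output $y'_t$. It opens round $t+1$ by scoring

$$S'_{t+1}=\{y'_t\}\cup\{z\in S_{t+1}:y'_t\prec z\},\tag{2}$$

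answers the read, and resumes $D$. We show next that $S_{t+1}$ has been recorded by this time.

*The address of a miss.* For each $s\le t$, pass $s$ scored every $z\in S_s$ with $y'_{s-1}\preceq z$. The current string only grows, so $y'_{s-1}\preceq y'_t$. Since $y'_t$ is unscored,

$$y'_t\notin S_1\cup\dots\cup S_t.\tag{3}$$

But $D$ is reading $y'_t$, so it has requested a set containing $y'_t$. By (3), this set has index greater than $t$. Hence $D$ has finished round $t$ and requested $S_{t+1}$. The construction is therefore well defined, and $y_t\preceq y'_t$.

*The comparison.* Every read receives its true value, so $D$ produces its usual stream. We have $y'_t\notin S'_t$ because $y'_t$ is a miss. If $y_t\in S_t$, then (3) gives $y_t\ne y'_t$, so $y_t\prec y'_t$. Finally, $S_{t+1}$ is a trie rooted at $y_t\preceq y'_t$. Thus (2) is a trie rooted at $y'_t$ whose non-root nodes are non-root nodes of $S_{t+1}$, and $|S'_{t+1}|\le|S_{t+1}|$. This proves (1).

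*The form of a round.* Each round ends, because the store is finite and $D$ reads ever longer strings. The store is prefix-closed, since each pass adds a trie whose root has all its proper prefixes stored. Before pass $t$ the store lacks $y'_{t-1}$, and hence lacks all its extensions. Round $t$ therefore follows the stream through $S'_t$ and ends with the first token that leaves it. With $S'_t$ as its candidate trie, the round is path-aligned and emits one continuation. ∎

*Proof of Theorem 2.* Implement $D$ by drawing each token afresh from the row at its current string, and making each selection and stopping decision with its conditional law given the run so far. By conditional exactness and the chain rule, the law of the run is unchanged and the stream has the target law. The row needed for each draw is held, by path alignment or by the condition for a root draw. By hypothesis, the other decisions use only held outputs at prefixes of the current string. So this program is on-path. Theorem 3 gives a decoder that emits the same target stream and satisfies (1), which is the claim. ∎

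In this implementation the comparator traverses each of its tries exhaustively with fresh target draws, apart from a root draw that $D$ may make from the prefill row. It is therefore conditionally exact as well.

### A.3 Off-path outputs

This subsection is not needed for Theorem 2. Following Lee et al., allow a pass to branch behind the committed context. That is, $S_t$ is a finite set containing the addresses of the candidate trie, and the parent of each nonempty member either lies in $S_t$ or is a proper prefix of $y_{t-1}$.

**Proposition 4 (Off-path reads; Lee et al., 2026).** *If both decoders may make such passes, Theorem 2 holds even when the decisions of $D$ use all the target outputs it holds.*

*Proof.* Implement $D$ with fresh draws as above. Obtain the $j$-th token from its row and an independent uniform variable $U_j$ by inverse-transform sampling, and share all randomness with the comparator. In round $t$ the comparator scores

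$$S'_t=\{y'_{t-1}\}\cup\{z\in S_t:z\not\prec y'_{t-1}\}.$$

It then uses the $U_j$ to extend its output to the shortest stream prefix $y'_t$ that it has never scored. So it preserves the target law and is never covered.

The omitted members of $S_t$ were scored earlier. After pass $t$ the comparator thus holds all outputs on $S_1\cup\dots\cup S_t$, which lets it run $D$ up to the request for $S_{t+1}$. This union contains every proper prefix of $y_t$, and contains $y_t$ if round $t$ is covered. It does not contain $y'_t$. This gives the length bound in (1).

In particular $y_{t-1}\preceq y'_{t-1}$, so $S'_t$ is an allowed pass. The member $y_{t-1}$ of $S_t$ either equals $y'_{t-1}$ or is omitted, so $|S'_t|\le|S_t|$. The store is again prefix-closed. As in Appendix A.2, each round therefore follows one path in the part of $S'_t$ rooted at $y'_{t-1}$ and emits one continuation. ∎
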